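# Partial Hard Thresholding: A Short Proof of Support Recovery under Relaxed Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Li (NIPS 2017) gave an $O(s\kappa\log\kappa)$ bound on the number of iterations that partial hard thresholding, PHT($r$), needs to capture the support of an $s$-sparse signal. We give a short proof under restricted strong convexity and smoothness with condition number $\kappa$, together with a lower bound on the smallest signal entry. With a suitable step size and sparsity parameter $k\ge s+\kappa^2(\sqrt s+1)^2$, it shows that $\lceil 8\kappa s\rceil$ iterations suffice for every $r\ge1$. The iterations are counted by two one-step inequalities and one integral. Our theorem implies the relaxed-sparsity theorem of Shen and Li, without the logarithm, whenever $r\ge(\sqrt s+1)^2/16$. A restriction of this kind is necessary: we show that their condition on $k$ is insufficient for every $r<s/16$.

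## 1 Introduction

Let $\bar{\mathbf x}\in\mathbb R^d$ be an $s$-sparse signal that we observe through a loss function $F$. We ask how many iterations a hard thresholding method needs before its working set contains the support of $\bar{\mathbf x}$. The PHT($r$) family [3] is a natural setting for this question. It admits at most $r$ new coordinates per iteration, so it ranges from orthogonal matching pursuit with replacement [4] to hard thresholding pursuit (HTP) [5].

The difficulty is to obtain a bound that does not depend on the magnitudes of the signal entries. Bouchot, Foucart and Hitczenko [6] did so for HTP under the restricted isometry property. They sort the entries, group them by magnitude, and apply a convergence estimate to each group. This scheme was carried over to other algorithms in [7] and to general losses in [1, 2]. The analyses of orthogonal matching pursuit (OMP) by Zhang [8] and Somani et al. [9] also proceed in stages.

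Our subject is the main result of Shen and Li [1, Theorem 4], which allows an arbitrary condition number by using a working set of size $k>s$. Its proof establishes linear convergence of the objective, converts this to convergence of the iterates, bounds the error by the missed part of the signal, and then runs the grouping scheme.

**Contribution.** We prove the iteration bound without any of these four steps, and the factor $\log\kappa$ disappears. The signal entries are never sorted, and no Hessian is used.

The original statement also needs a correction. We prove it for $r\ge(\sqrt s+1)^2/16$, which includes HTP, and disprove it for $r<s/16$. Between these thresholds we prove the original statement only in the noiseless case. Under our own condition on $k$, the result holds with noise for all $r$. Separately, we give a short proof of the general reduction [1, Theorem 6], with a necessary correction to one constant.

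**Related work.** Several of our ingredients are standard.

- The descent calculation follows [4] and [1, Lemma 11], and Lemma 11 below is a special case of [1, Lemma 20].
- Bounding the objective gap through the missed coordinates is familiar from Shalev-Shwartz, Srebro and Zhang [10].
- Bad fixed points are excluded by counting their spurious entries, in the spirit of [10, 11, 12]. Axiotis and Sviridenko [12] also show that sparsity of order $\kappa^2s$ is tight for a version of OMP with replacement.

We reprove everything that we use. The ingredient that we have not seen elsewhere is the counting argument of Lemma 5.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. The vector $\mathbf v_\Omega$ agrees with $\mathbf v$ on $\Omega$ and vanishes elsewhere. The set $\operatorname{supp}(\mathbf v,r)$ indexes the $r$ entries of largest magnitude, and $\mathrm{HT}_k$ keeps the $k$ entries of largest magnitude. Ties are resolved by any fixed rule. Throughout,

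$$S=\operatorname{supp}(\bar{\mathbf x}),\qquad s=|S|\ge1,\qquad \bar x_{\min}=\min_{j\in S}|\bar x_j|,\qquad \nabla_KF=\mathrm{HT}_K(\nabla F).$$

**Roadmap.** Section 2 states the results and Section 3 explains the argument. The complete proof of the main theorem consists of Lemma 8, Appendices A.1 and A.2, and Appendix B.

## 2 Main Results

The PHT($r$) algorithm has a freedom parameter $r\ge1$, a sparsity parameter $k\ge s$ and a step size $\eta>0$. Its $t$-th iteration is

$$
\begin{aligned}
\mathbf z^t&=\mathbf x^{t-1}-\eta\nabla F(\mathbf x^{t-1}),\\
J^t&=S^{t-1}\cup\operatorname{supp}(\nabla F(\mathbf x^{t-1}),r),\\
\mathbf y^t&=\mathrm{HT}_k(\mathbf z^t_{J^t}),\qquad S^t=\operatorname{supp}(\mathbf y^t),\\
\mathbf x^t&=\arg\min_{\operatorname{supp}(\mathbf x)\subset S^t}F(\mathbf x).
\end{aligned}
$$

We assume that $\mathbf x^0$ minimizes $F$ over a support $S^0$ with $|S^0|\le k$, for example $\mathbf x^0=\mathbf 0$ and $S^0=\emptyset$. Any other initialization reaches such a point in one iteration. Thus $\nabla F(\mathbf x^t)$ vanishes on $S^t$ for all $t\ge0$.

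**Definition 1.** A differentiable function $F$ is $\rho^-$-RSC (restricted strongly convex) at level $K$ if the left inequality below holds whenever $\|\mathbf x-\mathbf x'\|_0\le K$. It is $\rho^+$-RSS (restricted smooth) at level $K$ if the right one does:

$$\frac{\rho^-}2\|\mathbf x-\mathbf x'\|^2\le F(\mathbf x)-F(\mathbf x')-\langle\nabla F(\mathbf x'),\mathbf x-\mathbf x'\rangle\le\frac{\rho^+}2\|\mathbf x-\mathbf x'\|^2 .$$

Both constants are positive, and $\kappa=\rho^+/\rho^-$.

RSC at level $k$ or higher ensures that each $\mathbf x^t$ exists and is unique. Put

$$h_t=\|\nabla F(\mathbf x^t)\|_\infty,\qquad \varepsilon=\|\nabla_{k+s}F(\bar{\mathbf x})\|,\qquad T=\left\lceil\frac{2s}{\eta\rho^-(1-\eta\rho^+)}\right\rceil .$$

We say that the algorithm *stalls at $t$* if

$$S^{t+1}=S^t,\qquad |S^t|=k,\qquad |x_i^t|\ge\eta h_t>0\ \text{ for all } i\in S^t.$$

After a stall the iterates remain constant. Our first result holds for every $k\ge s$.

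**Proposition 2.** *Let $F$ be $\rho^-$-RSC at level $k+s$ and $\rho^+$-RSS at level $2k$, and let $0<\eta<1/\rho^+$. Then either PHT($r$) stalls at some $t<T$, or $F(\mathbf x^t)\le F(\bar{\mathbf x})$ for all $t\ge T$.*

If the signal is strong enough and $k$ is large enough, both alternatives give support recovery.

**Theorem 3.** *Under the assumptions of Prop. 2, suppose that*

$$\bar x_{\min}>\frac{2\varepsilon}{\rho^-}\qquad\text{and}\qquad k\ge s+\left(\frac{\sqrt s+1}{2\eta\rho^-}\right)^2. \tag{1}$$

*Then, for every $r\ge1$, PHT($r$) satisfies $S\subset S^t$ for all $t\ge T$. If $\varepsilon=0$, the term $\sqrt s+1$ in (1) may be replaced by $\sqrt s$.*

For $\eta=1/(2\rho^+)$, the condition on $k$ reads $k\ge s+\kappa^2(\sqrt s+1)^2$, and $T=\lceil8\kappa s\rceil$.

**Comparison with the original theorem.** We take the constants of [1, Theorem 4] from its proof in [1, Appendix A.3]. That result assumes RSC and RSS at level $2k\ge k+s$, the same range of step sizes, and

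$$k\ge s+\left(1+\frac4{(\eta\rho^-)^2}\right)\min\{r,s\}. \tag{2}$$

Its signal condition is $\Psi\le\sqrt2\lambda\bar x_{\min}$, where $\lambda\in(0,1)$ and $\Psi$ is a quantity no smaller than $3\varepsilon/\rho^-$. Its iteration bound is

$$t_{\max}=\left(\frac{\log\big(4\kappa^3/(1-\lambda)^2\big)}{\log\big(1/(1-\delta)\big)}+2\right)s,\qquad \delta=\frac{\eta\rho^-(1-\eta\rho^+)}2\le\frac18 .$$

The two theorems compare as follows.

- Their signal condition implies ours, because $3/\sqrt2>2$.
- Our iteration bound is smaller, even with one extra iteration for initialization. Indeed, $T=\lceil s/\delta\rceil$ and $\log(1/(1-\delta))\le\delta/(1-\delta)$, so
$$t_{\max}\ge\big((1/\delta-1)\log4+2\big)s\ge(1/\delta+2)s\ge T+1.$$
- Condition (2) implies our condition on $k$ when $r\ge(\sqrt s+1)^2/16$. If $\varepsilon=0$, it does so when $r\ge s/16$.

For $r<s/16$, condition (2) does not guarantee recovery.

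**Proposition 4.** *In each case below there is a quadratic $F$ with $\nabla F(\bar{\mathbf x})=\mathbf 0$, satisfying RSC and RSS at all levels, such that $S\not\subset S^t$ for every $t$.*

*(a) The parameters $\kappa>1$, $r$ and $s$ are arbitrary, $\rho^\pm=1\pm\frac{\kappa-1}{\kappa+1}$, $0<\eta<1/\rho^+$, the initial support is suitably chosen, and*

$$k<\left(1-\frac1\kappa\right)^2\frac{s}{(2\eta\rho^-)^2}.$$

*(b) The algorithm starts from $\mathbf x^0=\mathbf 0$ and $S^0=\emptyset$, with $\rho^-=1$, $\rho^+=4$, $\eta=1/10$, $r=1$, $s=20000$ and $k=20401$. These values satisfy (2).*

With $\eta=1/(2\rho^+)$, part (a) gives failure for $k<(\kappa-1)^2s$, while (2) permits $k=\lceil s+r+16\kappa^2r\rceil$. If $r<s/16$, this value lies in the failure range for large $\kappa$. Part (b) shows that starting at zero does not repair the statement. The gap in [1] is in the case $r<s$ of its Lemma 15, where the number of missed coordinates is treated as at most $r$, although it can be $s$.

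Part (a) also shows that, at this step size, our requirement on $k$ is asymptotically sharp as $\kappa$ and $s$ grow.

## 3 Proof Sketch

Let $G_t=F(\mathbf x^t)-F(\bar{\mathbf x})$. By smoothness, an iteration that does not stall lowers $G_t$ by at least a fixed multiple of $h_t^2$. By strong convexity,

$$G_t\le\sum_{j\in S}\left(|\bar x_j|h_t-\frac{\rho^-}2\bar x_j^2\right)_+ .$$

Maximizing each summand over $|\bar x_j|$ would give the usual linear convergence. We instead leave the summands as they are, because the $j$-th one vanishes once $h_t\le\rho^-|\bar x_j|/2$. As a result, each signal entry accounts for the same number of iterations, whatever its magnitude.

**Lemma 5.** *Let $c,\rho,a_1,\dots,a_s>0$ and $\Phi(\tau)=\sum_j(a_j\tau-\rho a_j^2/2)_+$. Suppose that $G_0,\dots,G_n>0$ and $h_0,\dots,h_{n-1}\ge0$ satisfy*

$$G_t-G_{t+1}\ge ch_t^2,\qquad G_t\le\Phi(h_t)\qquad(0\le t<n). \tag{3}$$

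*Then $n<2s/(c\rho)$.*

This gives Prop. 2. Theorem 3 then follows by applying RSC to each of the two alternatives.

The next two results are not needed for Theorem 3. The first concerns OMP, which starts from the empty support, adds a coordinate of largest gradient magnitude at each step, and minimizes $F$ over the enlarged support.

**Corollary 6.** *Let $F$ be $\rho^-$-RSC at level $n+s$ and $\rho^+$-RSS at level $1$, where $n\ge4\kappa s$ is an integer. Then the $n$-th OMP iterate satisfies $F(\mathbf x^n)\le F(\bar{\mathbf x})$.*

The OMP bounds of [8, 9, 10] contain an additional logarithm. Sparsity $O(\kappa s)$ was obtained in [12] by a regularized algorithm, and [13] gives a conditional hardness result for improving the exponent of $\kappa$.

The second result is the reduction from convergence to support recovery through which [1] derives its bounds.

**Theorem 7.** *Consider any sequence with $\operatorname{supp}(\mathbf x^t)\subset S^t$ such that, for all $n,t\ge0$,*

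$$\|\mathbf x^{n+t}-\bar{\mathbf x}\|\le\alpha\beta^t\|\mathbf x^n-\bar{\mathbf x}\|+\psi_1,\qquad \|\mathbf x^n-\bar{\mathbf x}\|\le\gamma\|\bar{\mathbf x}_{S\setminus S^n}\|+\psi_2 .$$

*Here $\alpha,\gamma>0$, $\psi_1,\psi_2\ge0$ and $0<\beta<1$. Suppose that $\alpha\psi_2+\psi_1\le\lambda\bar x_{\min}$ for some $\lambda\in(0,1)$. Then either $S\subset S^0$, or $S\subset S^t$ for some*

$$t\le\left(\frac{\log2}{2\log(1/\beta)}+\frac{\log(\alpha\gamma/(1-\lambda))}{\log(1/\beta)}+1\right)s .$$

The hypotheses differ from those printed for [1, Theorem 6] in two respects. First, the convergence estimate is displayed there only for $n=0$, but its proof uses it for general $n$. Second, the noise term is allowed there to reach $\sqrt2\lambda\bar x_{\min}$, although the calculation supports only $\lambda\bar x_{\min}/\sqrt2$. Appendix A.5 shows that the printed constant is false and that ours is the best possible.

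## 4 Conclusion

Under RSC, RSS and condition (1), PHT($r$) with step size $1/(2\rho^+)$ captures the support in $\lceil8\kappa s\rceil$ iterations for every $r$. The proof tracks only the objective gap and the largest gradient entry. We have not determined whether (2) suffices in the presence of noise when $s/16\le r<(\sqrt s+1)^2/16$.

## A Proofs for Sections 2 and 3

We begin with the counting lemma.

**Lemma 8** (Restatement of Lemma 5). *Let $c,\rho,a_1,\dots,a_s>0$ and $\Phi(\tau)=\sum_j(a_j\tau-\rho a_j^2/2)_+$. If $G_0,\dots,G_n>0$ and $h_0,\dots,h_{n-1}\ge0$ satisfy (3), then $n<2s/(c\rho)$.*

*Proof.* We may assume $n\ge1$. Each $h_t$ is positive, since $\Phi(h_t)\ge G_t>0=\Phi(0)$. We claim that for every $\tau>0$,

$$c\sum_{t<n:\ h_t\le\tau}h_t^2\le\Phi(\tau), \tag{4}$$

with strict inequality if the sum is nonempty. The empty case is clear. Otherwise let $p$ be the first index in the sum. Telescoping and the monotonicity of $\Phi$ bound the left-hand side by

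$$G_p-G_n<G_p\le\Phi(h_p)\le\Phi(\tau).$$

Now integrate (4) over $(0,\infty)$ against $d\tau/\tau^3$. For all $h,a>0$,

$$\int_h^\infty h^2\,\frac{d\tau}{\tau^3}=\frac12,\qquad \int_{\rho a/2}^\infty\left(a\tau-\frac{\rho a^2}2\right)\frac{d\tau}{\tau^3}=\frac2\rho-\frac1\rho=\frac1\rho .$$

Hence $cn/2<s/\rho$. $\square$

### A.1 Proof of Prop. 2

*Proof.* By Lemma 9, the sequence $G_t=F(\mathbf x^t)-F(\bar{\mathbf x})$ is nonincreasing. Suppose that $G_T>0$ and that there is no stall at any $t<T$. Lemmas 9 and 10 then give (3) with $n=T$, $c=\eta(1-\eta\rho^+)$, $\rho=\rho^-$, and the $a_j$ equal to the magnitudes of the nonzero entries of $\bar{\mathbf x}$. Lemma 5 yields $T<2s/(c\rho^-)$, contrary to the definition of $T$. $\square$

**Lemma 9.** *Under the assumptions of Prop. 2, for each $t\ge0$, either the algorithm stalls at $t$ or*

$$F(\mathbf x^t)-F(\mathbf x^{t+1})\ge\eta(1-\eta\rho^+)h_t^2 .$$

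*Proof.* Write $\mathbf x=\mathbf x^t$, $\mathbf g=\nabla F(\mathbf x)$, $\mathbf z=\mathbf z^{t+1}$ and $\mathbf y=\mathbf y^{t+1}$. Let $A=S^{t+1}\setminus S^t$ and $D=S^t\setminus S^{t+1}$. The vector $\mathbf z$ equals $\mathbf x$ on $S^t$ and $-\eta\mathbf g$ elsewhere, so

$$\mathbf y-\mathbf x=-\eta\mathbf g_A-\mathbf x_D .$$

Since $S^t\subset J^{t+1}$ and $|S^t|\le k$, hard thresholding gives $\|\mathbf y\|\ge\|\mathbf z_{S^t}\|=\|\mathbf x\|$. Equivalently, $\|\mathbf x_D\|\le\eta\|\mathbf g_A\|$. By RSS and $\mathbf g_D=\mathbf 0$,

$$
\begin{aligned}
F(\mathbf x^{t+1})\le F(\mathbf y)&\le F(\mathbf x)-\eta\|\mathbf g_A\|^2+\frac{\rho^+}2\left(\eta^2\|\mathbf g_A\|^2+\|\mathbf x_D\|^2\right)\\
&\le F(\mathbf x)-\eta(1-\eta\rho^+)\|\mathbf g_A\|^2 .
\end{aligned}
$$

This proves the lemma if $\|\mathbf g_A\|\ge h_t$.

Suppose instead that $\|\mathbf g_A\|<h_t$. The set $J^{t+1}$ contains an index $j$ with $|g_j|=h_t>0$, and this index lies in neither $S^t$ nor $A$. Thresholding therefore discarded an entry of magnitude $\eta h_t$, so it kept $k$ entries of at least that magnitude. None of them is indexed by $A$, because $\|\mathbf z_A\|<\eta h_t$. Hence $S^{t+1}=S^t$, and the algorithm stalls at $t$. $\square$

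### A.2 Proof of Theorem 3

*Proof.* If $F(\mathbf x^t)\le F(\bar{\mathbf x})$ for all $t\ge T$, the conclusion follows from Lemma 11. By Prop. 2, it remains to show that $S\subset S^t$ when the algorithm stalls at $t$.

Suppose that $M=S\setminus S^t$ has $m\ge1$ elements. Put $\mathbf e=\mathbf x^t-\bar{\mathbf x}$ and $a=\|\bar{\mathbf x}_M\|$. Then $\|\mathbf e\|\ge a\ge\sqrt m\,\bar x_{\min}$, so (1) gives $\varepsilon\le\rho^-\|\mathbf e\|/(2\sqrt m)$. Add the two RSC inequalities between $\mathbf x^t$ and $\bar{\mathbf x}$. Since $\nabla F(\mathbf x^t)$ vanishes on $S^t$, we get

$$\rho^-\|\mathbf e\|^2\le\langle\nabla F(\mathbf x^t)-\nabla F(\bar{\mathbf x}),\mathbf e\rangle\le\sqrt m\,h_ta+\varepsilon\|\mathbf e\|\le\sqrt m\,h_ta+\frac{\rho^-\|\mathbf e\|^2}{2\sqrt m}.$$

As $(\sqrt m+1)\big(1-\frac1{2\sqrt m}\big)\ge\sqrt m$, it follows that

$$\rho^-\|\mathbf e\|^2\le(\sqrt m+1)h_ta\le(\sqrt s+1)h_ta. \tag{5}$$

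On the other hand, $\mathbf x^t$ has $k-s+m$ entries outside $S$ of magnitude at least $\eta h_t>0$. Thus

$$\|\mathbf e\|^2>a^2+(k-s)\eta^2h_t^2\ge2\eta\sqrt{k-s}\;h_ta .$$

Together with (5), this gives $2\eta\rho^-\sqrt{k-s}<\sqrt s+1$, which contradicts (1). If $\varepsilon=0$, there is no noise term to absorb, and (5) holds without the "$+1$". $\square$

### A.3 Proof of Prop. 4

*Proof.* (a) Partition $[s+k]$ into $S$ and a set $B$ of size $k$. Let $\mathbf u=\mathbf 1_S/\sqrt s$, $\mathbf v=\mathbf 1_B/\sqrt k$ and $\theta=(\kappa-1)/(\kappa+1)$. Define

$$\bar{\mathbf x}=\mathbf u,\qquad F(\mathbf x)=\tfrac12\|\mathbf x-\mathbf u\|^2+\theta\langle\mathbf u,\mathbf x-\mathbf u\rangle\langle\mathbf v,\mathbf x\rangle .$$

The extreme eigenvalues of the Hessian are $1\pm\theta$, and $\nabla F(\bar{\mathbf x})=\mathbf 0$.

At $\mathbf x^0=\theta\mathbf v$ the gradient is $-(1-\theta^2)\mathbf u$, so $\mathbf x^0$ minimizes $F$ over $S^0=B$. For every $r$, the algorithm stays at this point provided that

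$$\frac{\eta(1-\theta^2)}{\sqrt s}<\frac\theta{\sqrt k}.$$

This is the stated bound on $k$, because $\rho^-=1-\theta$ and $\theta/(1+\theta)=(1-1/\kappa)/2$.

(b) Let $m=2500$. Partition $[9m]$ into $S$ of size $8m$ and $B$ of size $m$. With $\mathbf w=\mathbf 1_S+2\cdot\mathbf 1_B$, define

$$\bar{\mathbf x}=\mathbf 1_S,\qquad F(\mathbf x)=\tfrac12\|\mathbf x-\bar{\mathbf x}\|^2+\frac1{8m}\langle\mathbf w,\mathbf x-\bar{\mathbf x}\rangle^2 .$$

Since $\|\mathbf w\|^2=12m$, the Hessian has eigenvalues $1$ and $4$. The gradient is $\mathbf x-\bar{\mathbf x}-\theta\mathbf w$, where $\theta=\langle\mathbf w,\bar{\mathbf x}-\mathbf x\rangle/(4m)$.

Consider the minimizer over a support with $i$ indices in $S$ and $j$ indices in $B$. Its selected entries equal $1+\theta$ in $S$ and $2\theta$ in $B$. The gradient at the unselected indices equals $-(1+\theta)$ in $S$ and $-2\theta$ in $B$. Substituting into the definition of $\theta$ gives

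$$\theta=\frac{8m-i}{4m+i+4j}.$$

When $i=0$ and $j<m$, we have $\theta>1$. Hence PHT(1) first selects all of $B$, and then adds indices of $S$ until its support has size $k=8m+401$. At that point $m-401$ indices of $S$ are still missing, and

$$\theta=\frac{2099}{37901}\in\left(\frac1{19},1\right).$$

The next candidate has magnitude $(1+\theta)/10$, which is less than the smallest selected entry $2\theta$. The support therefore never changes again. $\square$

### A.4 Proof of Corollary 6

*Proof.* By RSS, a gradient step with step size $1/\rho^+$ in the selected coordinate lowers $F$ by at least $h_t^2/(2\rho^+)$. Full minimization does at least as well. If $F(\mathbf x^n)>F(\bar{\mathbf x})$, then Lemma 10 with $k=n$ and Lemma 5 with $c=1/(2\rho^+)$ give $n<4\kappa s$, a contradiction. $\square$

### A.5 Proof of Theorem 7

We keep the idea of [6] of capturing the largest entries first, but replace the grouping by a pigeonhole step.

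*Proof.* Assume $S\not\subset S^0$, and put $\omega=\alpha\gamma/(1-\lambda)$ and $R_0=\|\bar{\mathbf x}_{S\setminus S^0}\|\ge\bar x_{\min}$. The hypotheses with $n=t=0$ give $R_0\le\|\mathbf x^0-\bar{\mathbf x}\|\le(\alpha\gamma+\lambda)R_0$, so $\omega\ge1$. Let

$$N=\left\lfloor\frac{\log(\sqrt2\,\omega)}{\log(1/\beta)}\right\rfloor+1 .$$

Then $\omega\beta^{qN}\le(\omega\beta^N)^q<2^{-q/2}$ for every integer $q\ge1$.

Relabel the coordinates so that $S=[s]$ and $|\bar x_1|\ge\dots\ge|\bar x_s|$. Suppose that $[p]\subset S^{pN}$ for some $p<s$, as is true for $p=0$. Let $R=\|\bar{\mathbf x}_{S\setminus[p]}\|$. Since $\sum_{q\ge1}2^{-q}=1$, some $q\in[s-p]$ satisfies $\bar x_{p+q}^2\ge2^{-q}R^2$. For this $q$,

$$\|\mathbf x^{(p+q)N}-\bar{\mathbf x}\|\le\alpha\gamma\beta^{qN}R+\lambda\bar x_{\min}<(1-\lambda)2^{-q/2}R+\lambda\bar x_{\min}\le|\bar x_{p+q}| .$$

Hence $[p+q]\subset S^{(p+q)N}$. Repeating this step gives $S\subset S^{sN}$. $\square$

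**Sharpness of the constant.** Take the example of Prop. 4(a) with $s=k=1$ and $\eta=\theta$ small. The support is never found, $\bar x_{\min}=1$, $\nabla F(\bar{\mathbf x})=\mathbf 0$, and the error is always $\sqrt{1+\theta^2}$. Both error estimates hold with $\alpha=1$, $\gamma=\psi_1=\sqrt{1+\theta^2}$, $\psi_2=\theta$ and any $\beta\in(0,1)$. As $\theta\to0$, we have $\alpha\psi_2+\psi_1\to1$. Thus $\lambda\bar x_{\min}$ cannot be replaced by $C\lambda\bar x_{\min}$ for any $C>1$.

## B Technical Lemmas

In both lemmas, $F$ is $\rho^-$-RSC at level $k+s$.

**Lemma 10.** *Let $\mathbf x$ minimize $F$ over a support $\Omega$ with $|\Omega|\le k$, and let $h=\|\nabla F(\mathbf x)\|_\infty$. Then*

$$F(\mathbf x)-F(\bar{\mathbf x})\le\sum_{j\in S}\left(|\bar x_j|h-\frac{\rho^-}2\bar x_j^2\right)_+ .$$

*Proof.* The gradient vanishes on $\Omega$, and $\mathbf x$ vanishes off $\Omega$. Hence RSC gives

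$$F(\mathbf x)-F(\bar{\mathbf x})\le\langle\nabla F(\mathbf x),\mathbf x-\bar{\mathbf x}\rangle-\frac{\rho^-}2\|\mathbf x-\bar{\mathbf x}\|^2\le\sum_{j\in S\setminus\Omega}\left(|\bar x_j|h-\frac{\rho^-}2\bar x_j^2\right).$$

Take positive parts and extend the sum to $S$. $\square$

**Lemma 11.** *If $\mathbf x$ is $k$-sparse, $F(\mathbf x)\le F(\bar{\mathbf x})$ and $\bar x_{\min}>2\varepsilon/\rho^-$, then $S\subset\operatorname{supp}(\mathbf x)$.*

*Proof.* The vector $\mathbf e=\mathbf x-\bar{\mathbf x}$ is $(k+s)$-sparse, so RSC gives

$$0\ge F(\mathbf x)-F(\bar{\mathbf x})\ge-\varepsilon\|\mathbf e\|+\frac{\rho^-}2\|\mathbf e\|^2 .$$

Thus $\|\mathbf e\|\le2\varepsilon/\rho^-<\bar x_{\min}$, and no entry of $\mathbf x$ indexed by $S$ can vanish. $\square$
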